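# Square-Root Dependence on the Spectral Gap for Riemannian Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model on a compact manifold reverses a heat flow whose duration is governed by the spectral gap $\lambda_1$. Xu et al. (2026) proved that $\mathrm{poly}(d,K,\delta^{-1})/(\lambda_1\varepsilon)^2$ iterations give total variation error $\varepsilon+C\varepsilon_{\mathsf{score}}$. Here $d$ is the dimension, $K$ bounds the geometry, $\delta$ is the early-stopping time, and $\varepsilon_{\mathsf{score}}$ is the $L_2$ score error. We give a sampler that, for any $1\le A\le\lambda_1^{-1/4}$, has error $\varepsilon+A\varepsilon_{\mathsf{score}}$ and expected cost $\mathrm{poly}(d,K)\,\lambda_1^{-1}A^{-2+o(1)}$, up to logarithmic factors. The dependence on the gap thus falls from $\lambda_1^{-2}$ to $\lambda_1^{-1}$ at the same error, and to $\lambda_1^{-1/2-o(1)}$ for sufficiently accurate scores. The cost includes all geometric computation and is polylogarithmic in $1/\varepsilon$ and $1/\delta$. We also prove a lower bound for all samplers that matches the factor $\lambda_1^{-1}A^{-2}$ throughout this range. In particular, no sampler with bounded $A$ has cost polynomial in $d$ and $K$ alone.

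## 1 Introduction

A diffusion model is built from two processes. The *forward* process adds noise to a sample from the data distribution $p_0$ until, at a time $T$, the sample has been forgotten. The *reverse* process starts from noise and follows a learned estimate of the score $\nabla\log p_t$ back to the data.

In Euclidean space, $L_2$-accurate scores suffice for sampling in polynomial time (Chen et al., 2023; Benton et al., 2024). The Ornstein–Uhlenbeck process mixes in logarithmic time, so the horizon contributes little to the cost.

For data on a compact Riemannian manifold, De Bortoli et al. (2022) introduced Riemannian score-based generative models (RSGMs), whose forward process is Brownian motion. Xu et al. (2026) showed that, for arbitrary data and $L_2$-accurate scores, the RSGM sampler with step size $h$ has total variation (TV) error at most
$$\varepsilon+C\varepsilon_{\mathsf{score}}+\sqrt{hT}\,\mathrm{poly}(d,K,\delta^{-1}).$$
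Its iteration count is therefore quadratic in $T$, and $T$ scales as $1/\lambda_1$. This can be by far the largest factor in the bound. Under their assumptions, $1/\lambda_1$ may be exponential in a power of $d$ and $K$ (see Theorem 2). Moreover, any sampler with bounded time steps needs at least order $T$ iterations. This leads to the question:

> *How does the cost of a Riemannian diffusion model depend on the spectral gap, and can it be much smaller than the mixing time of the forward process?*

### 1.1 Our contribution

The answer depends on the accuracy of the score. For every $1\le A\le T^{1/4}$, Theorem 1 gives a sampler with
$$\mathsf{TV}(p_\delta,\mathsf{Law}(Y))\le\varepsilon+A\varepsilon_{\mathsf{score}},\qquad \text{expected cost}\quad \widetilde O\big(K^8d^2\,T A^{-2+o(1)}\big).$$
At $A=T^{1/4}$, the dependence on the horizon is $T^{1/2+o(1)}$. We need no bound on derivatives of the curvature and no pointwise bound on the score estimate.

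Theorem 2 shows that the factor $TA^{-2}$ is necessary, even for algorithms that know the manifold and have unlimited computation.

| Work | TV error | Cost, up to logarithms |
|---|---|---|
| Xu et al. (2026) | $\varepsilon+C\varepsilon_{\mathsf{score}}$ | $\mathrm{poly}(d,K,\delta^{-1})\,\lambda_1^{-2}\varepsilon^{-2}$ |
| Theorem 1, $A=1$ | $\varepsilon+\varepsilon_{\mathsf{score}}$ | $\mathrm{poly}(d,K)\,\lambda_1^{-1}$ |
| Theorem 1, $A\le\lambda_1^{-1/4}$ | $\varepsilon+A\varepsilon_{\mathsf{score}}$ | $\mathrm{poly}(d,K)\,\lambda_1^{-1}A^{-2+o(1)}$ |
| Theorem 1, $\varepsilon_{\mathsf{score}}\le\varepsilon\lambda_1^{1/4}$ | $2\varepsilon$ | $\mathrm{poly}(d,K)\,\lambda_1^{-1/2-o(1)}$ |
| Theorem 2, any sampler | $\frac1{20}+A\varepsilon_{\mathsf{score}}$ | at least $\lambda_1^{-1}A^{-2}$ |

*Table 1: Guarantees for arbitrary data on compact manifolds with $\lambda_1\le1$.*

**Techniques.** The energy $\int_1^\infty\mathbb E|\nabla\log p_t|^2dt$ is finite, so the score is small for most of a long horizon. If the reverse process is run with diffusion coefficient $\gamma$, resolving its noise takes about $\gamma T$ steps, and resolving its drift takes about $1/\gamma$ steps. To realize this count, the sampler must recognize when a long step is safe. Three ingredients make this possible:

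1. A multiscale test, based on hypercontractivity, certifies from a few probes that the score is small with overwhelming probability.
2. A bound of order $t^{-1/2}$ on $\partial_t\log p_t$ makes the certificate valid over long time intervals.
3. A parametrix rejection sampler simulates each step from local geometric data.

### 1.2 Related works

**Euclidean diffusion models.** Chen et al. (2026a) obtained polylogarithmic dependence on $1/\varepsilon$ by rejection sampling, and Xun and Price (2026) proved an $\widetilde\Omega(\sqrt d)$ query lower bound. Closest in method are Chen et al. (2026b) and Wang and Zhang (2026), who established the trade-off $\widetilde\Theta(\sqrt d+d/A^2)$ in the dimension.

Several parts of our design appear in those two papers: reduced noise, interval splitting guided by probes, polynomial approximation in time, and rejection using one randomly chosen term of a parametrix series. Their lower bounds also hide mass where few queries reveal it. Our trade-off concerns the spectral gap, which plays no role in their setting. The new parts are the test, the long-time estimates behind it, and the geometric lower bound.

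**Sampling on Riemannian manifolds.** Cheng et al. (2022) analyzed geometric Euler–Maruyama schemes, and Guan et al. (2026) gave TV rates for Riemannian flow matching. The result we improve is Theorem 1 of Xu et al. (2026). Like them, we use Li–Yau type estimates and a heat parametrix. Their parametrix is a tool of analysis, whereas ours is sampled, following the probabilistic interpretation of Bally and Kohatsu-Higa (2015).

## 2 Backgrounds

### 2.1 Geometry and notation

Let $\mathcal M$ be a compact connected Riemannian manifold without boundary, of dimension $d\ge2$. It has distance $\rho$, volume measure $\mathrm{vol}$, and normalized volume $\mu$. We write $j_x(v)$ for the Jacobian determinant of $\exp_x$ at $v$, and $\mathrm{clip}_\sigma$ for projection onto the ball of radius $\sigma$ in a tangent space.

Total variation is the supremum over events, so Pinsker's inequality reads $\mathsf{TV}\le\sqrt{\mathsf{KL}/2}$. The letter $C$ denotes universal constants.

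An *operation* is one of the following:

- an evaluation of the score estimate;
- a draw from $\mu$, of a Gaussian tangent vector, or of a uniform number;
- an evaluation of $\exp_x$, $\log_x$, $j_x$, or the radial derivative of $j_x$, within the injectivity radius;
- an elementary computation with scalars or tangent vectors.

Access to the heat kernel or to exact Brownian motion is not assumed.

### 2.2 Heat flow and reverse diffusions

Let $P_t=e^{t\Delta/2}$ have kernel $H_t$ with respect to $\mu$, and let $\lambda_1$ be the least positive eigenvalue of $-\Delta$. For any probability measure $p_0$, let $p_t$ be its density after time $t$ of heat flow, and let $s_t=\nabla\log p_t$.

For $\gamma\in(0,1]$, the *$\gamma$-reverse diffusion* $(Y_t)$ runs as $t$ decreases, with generator
$$\frac\gamma2\Delta+\frac{1+\gamma}2\langle s_t,\nabla\rangle.\tag{1}$$
It preserves the marginals $p_t$, because $\frac\gamma2\Delta p_t-\frac{1+\gamma}2\mathrm{div}(p_ts_t)=-\partial_tp_t$.

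Consider two versions of (1), with the same starting point, in which $s$ is replaced by bounded Borel fields $f$ and $f'$. By Girsanov's theorem (see Hsu, 2002), their path laws on an interval $I$ satisfy
$$\mathsf{KL}(\mathbb P^f\,\|\,\mathbb P^{f'})\le\frac1{2\gamma}\,\mathbb E^f\!\int_I|f_t-f'_t|^2(Y_t)\,dt.\tag{2}$$

## 3 Main Result

We describe the sampler first, and then state the assumptions and guarantees.

**Units and parameters.** Let $K$ be the constant of Assumption 1 below. Multiply the metric and all times by $K^2$, which leaves the integrated score error unchanged. Then
$$\mathrm{inj}\ge1,\qquad|\mathrm{sec}|\le1,\qquad\mathrm{Ric}\ge-d,\qquad\mathrm{Diam}\le D:=K^2.$$
The algorithm and its analysis use these units. The theorems and the remarks after them use the original units. Set
$$L=\Big\lceil C_0\log\frac{dD(2+T+\delta^{-1})}{\varepsilon}\Big\rceil,\qquad \Gamma=C_2d^2D^3,\qquad J=1+\big\lfloor\sqrt{2\log A}\big\rfloor,\qquad Q=e^{C_1J},$$
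$$\gamma=\frac{Q^8L^2}{A^2},\qquad N_0=Q^{12}L^5\Gamma\gamma T,\qquad\bar\varepsilon=\frac{\varepsilon+A\varepsilon_{\mathsf{score}}}2.$$
The universal constants $c_0\le1$ and $C_2\ge1$ come from Lemmas 1 and 5. After them we choose $C_1$ large, and finally $C_0$ large.

**Subroutines.** The routine $\mathsf{Sim}(x,b,h)$ of Lemma 1 simulates the diffusion $\frac12\Delta+\langle b_\tau,\nabla\rangle$ from $x$ for time $h$. It is applied at the current point $Y$ in two ways.

- $\mathsf{Move}(I,\gamma)$ replaces $Y$ by $\mathsf{Sim}(Y,b,\gamma|I|)$, where
$$b_\tau=\frac{1+\gamma}{2\gamma}\,\mathrm{clip}_{\sigma_I}\big(\hat s_{\max I-\tau/\gamma}\big),\qquad\sigma_I=\sqrt{\frac{c_0\gamma}{L|I|}}.$$
This simulates (1) on $I$ with the clipped score estimate.
- $\mathsf{Test}(I)$ is defined for a dyadic subinterval $I$ of a time block $W$. Put $r_i=4^{J+1-i}L\gamma|W|$ and $m=\lceil2LQ^4\rceil$. For each $i=1,\dots,J$, draw $m$ independent *probes* $(u,y)$, with $u$ uniform in $W$ and $y=\mathsf{Sim}(Y,0,r_i)$. The test passes if every probe has $|\hat s_u(y)|\le\theta_I:=\sigma_I/Q$.

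**Algorithm 1.**

1. Draw $Y\sim\mu$. If $\gamma>1/(QL)$, put $t_1=T$ and skip Stage 1. Otherwise put $t_1=\max\{\delta,2J+2\}$.
2. *Stage 1.* Partition $[t_1,T]$ into blocks $W=[a,a+w]$ with
$$w=\frac{\min\{1/\gamma,\sqrt a\}}{\Gamma Q^2L^4},$$
shortening the last block if necessary. Cross the blocks in decreasing time. To cross an interval $I$:
   - if $\sigma_I\ge\sqrt\Gamma$, run $\mathsf{Move}(I,\gamma)$;
   - otherwise run $\mathsf{Test}(I)$, and if it passes, run $\mathsf{Move}(I,\gamma)$;
   - if it fails, cross the upper half of $I$ and then the lower half.

   If Stage 1 would make more than $N_0/\bar\varepsilon$ calls to $\mathsf{Sim}$, stop and return a fixed point.
3. *Stage 2.* Partition $[\delta,t_1]$ into intervals $I=[a,a+h]$ with
$$h=\frac{c_0}{16dD^2L^3(d+1/a)},$$
shortening the last one if necessary. Run $\mathsf{Move}(I,1)$ on them in decreasing time, and return $Y$.

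**Assumption 1 (Geometry).** For some $K\ge1$, the injectivity radius is at least $1/K$, the sectional curvatures lie in $[-K,K]$, and the diameter is at most $K$.

**Assumption 2 (Score estimation error).** The estimate $\hat s$ is Borel, and for a known $\varepsilon_{\mathsf{score}}\ge0$,
$$\int_\delta^T\mathbb E_{p_t}|\hat s_t-s_t|^2\,dt\le\varepsilon_{\mathsf{score}}^2.$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $0<\delta<T$. Let $\varepsilon\in(0,1)$ and suppose $\mathsf{TV}(p_T,\mu)\le\varepsilon/4$, which holds whenever $T\ge1+C\lambda_1^{-1}(dK^4+\log\varepsilon^{-1})$. For every $1\le A\le\max\{1,T^{1/4}\}$, the output of Algorithm 1 satisfies*
$$\mathsf{TV}(p_\delta,\mathsf{Law}(Y))\le\varepsilon+A\,\varepsilon_{\mathsf{score}}.$$
*The expected number of operations is at most*
$$CK^8\Big(d+\frac{d^2T}{A^2}\,e^{C\sqrt{\log A}}\Big)\log^7\frac{dK(2+T+\delta^{-1})}\varepsilon.$$

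**Theorem 2.** *For every sufficiently large integer $k$ and every $\varepsilon_{\mathsf{score}}\in[e^{-k/3},1]$, there is a manifold $\mathcal M$ of unit volume and dimension $k^2+k$ with the following properties.*

1. *Assumption 1 holds with $K=k^C$. The curvature tensor and its first two covariant derivatives are bounded by $K$, and $e^{-k}\le\lambda_1\le Ck^4e^{-k}$.*
2. *Fix $\delta\in(0,1]$. Consider any randomized algorithm that knows $\mathcal M$ and accesses the data only by evaluating $\hat s_t(x)$ at pairs $(t,x)$ of its choice. Suppose its output is within TV distance $1/10$ of $p_\delta$ whenever $\int_0^\infty\mathbb E_{p_t}|\hat s_t-s_t|^2dt\le\varepsilon_{\mathsf{score}}^2$. Then, on some such instance, its expected number of evaluations is at least*
$$\frac{\varepsilon_{\mathsf{score}}^2}{Ck^4\lambda_1}.$$

**Iteration complexity.** Take $T$ to be the explicit horizon in Theorem 1, and suppose $\lambda_1\le1$. The choice $A=1$ costs $\widetilde O(d^3K^{12}/\lambda_1)$. The choice $A=\lambda_1^{-1/4}$ costs $\widetilde O(d^3K^{12})\,\lambda_1^{-1/2-o(1)}$.

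**Optimality.** On the manifolds of Theorem 2, both $d$ and $K$ are polylogarithmic in $1/\lambda_1$. Apply Theorem 1 with $\varepsilon=1/20$ and $A=1/(20\varepsilon_{\mathsf{score}})$. For $\lambda_1^{1/4}\le\varepsilon_{\mathsf{score}}\le1/20$, the two theorems determine the optimal cost of TV accuracy $1/10$ as
$$\frac{\varepsilon_{\mathsf{score}}^2}{\lambda_1}\,\exp\Big(\pm O\big(\sqrt{\log(1/\lambda_1)}\big)\Big).$$

**Scores given on a grid.** Xu et al. (2026) assume $\sum_kh\,\mathbb E_{p_{t_k}}|\hat s_{t_k}-s_{t_k}|^2\le\varepsilon_{\mathsf{grid}}^2$ on a grid of spacing $h$. Put $B=CK^6(d+\delta^{-1})^2$ and suppose $Bh\le1$. By Lemma 7, rounding times up to the grid gives Assumption 2 with $\varepsilon_{\mathsf{score}}=2(\varepsilon_{\mathsf{grid}}+Bh)$. With their score assumption, our error is therefore
$$\varepsilon+2A(\varepsilon_{\mathsf{grid}}+Bh),$$
at a cost independent of $h$. For $A=1$, their term $\sqrt{hT}$ is replaced by $h$.

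**Limitations.** Our sampler differs from RSGM, and it uses the logarithm and Jacobian of the exponential map as well as the map itself. The powers of $d$, $K$ and the logarithm are not optimized. Theorem 2 does not show that $\lambda_1^{-1/2}$ is necessary when $\varepsilon_{\mathsf{score}}\ll\lambda_1^{1/4}$.

## 4 Proof Outline

Put $\eta=e^{-L}$. We call a quantity *negligible* if it is at most $\eta^{1/8}$ times a fixed polynomial in $d,D,T,\delta^{-1},L$. We choose $C_0$ so that the negligible terms in the final bound sum to at most $\varepsilon/4$. When Stage 1 is present, $A^2\ge Q^9L^3$ and $T\ge A^4$. Hence $t_1<T$, and both $Q$ and $1/\gamma$ are at most $T$.

**Step I. Simulating one step.** A drift that is small on the scale of the noise can be simulated at constant expected cost, with no smoothness.

**Lemma 1.** *There is a universal $c_0>0$ with the following property. Let $0<h\le c_0/(d^2L^3)$, and let $b$ be Borel with $|b|\le\sqrt{c_0/(Lh)}$. A routine $\mathsf{Sim}(x,b,h)$, using $O(1)$ operations and evaluations of $b$ in expectation, samples within TV distance $C\eta$ of the time-$h$ law of the diffusion $\frac12\Delta+\langle b_\tau,\nabla\rangle$ started at $x$.*

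**Step II. Decomposing the error.** Fix a block $W$, and let $\nu_i^x$ be the law of an exact probe from $x$, so that $u\sim\mathrm{Unif}(W)$ and $y\sim H_{r_i}(x,\cdot)\mu$ independently. Call $x$ *safe for $I$* if
$$\nu_i^x\big(|s_u(y)|>2\theta_I\big)\le Q^{-4}\qquad\text{for }i=1,\dots,J.$$
A test is *misled* if it passes at an unsafe point.

The *transcript* of a run lists the initial point, the intervals visited, the probes, and the position after each move. Ignoring the budget for now, we compare four laws of transcripts. The first three start from $p_T$ and use exact probes.

- Under $\mathbb P^{\mathsf{ref}}$, every move follows (1) with the true score. The diffusion coefficient is $\gamma$ in Stage 1 and $1$ in Stage 2.
- Under $\mathbb P^{\mathsf{id}}$, every move follows (1) exactly with the clipped estimate.
- The law $\mathbb P^{\mathsf{aux}}$ agrees with $\mathbb P^{\mathsf{id}}$, except that a move after a misled test uses the true score.
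- The law $\mathbb P^{\mathsf{alg}}$ is that of the algorithm.

Let $\mathcal B$ be the event that some test is misled. The auxiliary and ideal runs agree until $\mathcal B$ occurs, so their distance is at most $\mathbb P^{\mathsf{aux}}(\mathcal B)$. Hence
$$\mathsf{TV}(\mathbb P^{\mathsf{ref}},\mathbb P^{\mathsf{alg}})\le2\,\mathsf{TV}(\mathbb P^{\mathsf{ref}},\mathbb P^{\mathsf{aux}})+\mathbb P^{\mathsf{ref}}(\mathcal B)+\mathsf{TV}(\mathbb P^{\mathsf{id}},\mathbb P^{\mathsf{alg}}).\tag{3}$$

**Step III. Controlling the clipping error.** Safety bounds the probability of a large score only by $Q^{-4}$. The central lemma improves this to an exponentially small probability along the true path.

**Lemma 2.** *If $x$ is safe for $I$, then the $\gamma$-reverse diffusion with $Y_{\max I}=x$ satisfies*
$$\mathbb E\int_I\big(|s_t(Y_t)|-\sigma_I\big)_+^2\,dt\le4\Gamma|I|\,\eta^{1/4}/\gamma.$$

**Step IV. Controlling the score error.** Girsanov's theorem then gives the first term of (3).

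**Lemma 3.** *Up to a negligible term, $\mathsf{TV}(\mathbb P^{\mathsf{ref}},\mathbb P^{\mathsf{aux}})\le\varepsilon_{\mathsf{score}}/\sqrt{2\gamma}$. If Stage 1 is absent, this holds with $1$ in place of $\gamma$.*

**Step V. Controlling the tests.** Misled tests are charged to the score error, and failed tests to the energy of the score.

**Lemma 4.** *Suppose Stage 1 is present and $\varepsilon_{\mathsf{score}}\le1$. Up to a negligible term, $\mathbb P^{\mathsf{ref}}(\mathcal B)\le Q^7L^2\varepsilon_{\mathsf{score}}^2/\gamma$. Under $\mathbb P^{\mathsf{ref}}$, the expected number of moves and probes in Stage 1 is at most $N_0$.*

**The lower bound.** We place many small traps on a sphere, each surrounded by a barrier that takes time about $1/\lambda_1$ to cross. A constant fraction of the data is placed in one trap. Outside a cap of volume about $\lambda_1/\varepsilon_{\mathsf{score}}^2$, the score can be erased within the error budget, so the sampler must search for that cap.

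## 5 Conclusion

The cost of Riemannian diffusion sampling can be nearly the square root of the mixing time. For score errors above $\lambda_1^{1/4}$, our bounds determine the worst-case dependence on the gap up to a subpolynomial factor. It remains open whether the factor $e^{C\sqrt{\log A}}$ can be removed, whether exact scores permit a cost below $\lambda_1^{-1/2}$, and what the optimal joint dependence on $d$ and $\lambda_1$ is.

## A Preliminaries

We use three classical inequalities, stated for $\partial_tp=\frac12\Delta p$ on a compact manifold with $\mathrm{Ric}\ge-d$. Put $\Lambda_t=\log(\sup p_{t/2}/p_t)$. The first is due to Li and Yau (1986). The other two are due to Hamilton (1993), applied to the solution started at time $t/2$.
$$|s_t|^2-4\,\partial_t\log p_t\le4d/t+4d^2,\tag{4}$$
$$|s_t|^2\le(4/t+2d)\Lambda_t,\qquad\Delta p_t/p_t\le C(d+1/t)(d+\Lambda_t).\tag{5}$$

**Lemma 5.** *For every $p_0$ and $t>0$,*
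$$-CD^2(d+1/t)\le\log p_t\le d\log\Big(1+\frac1{dt}\Big)+2dD^2,\tag{6}$$
$$|s_t|^2+|\partial_t\log p_t|\le CD^2(d+1/t)^2.\tag{7}$$
*If $C_2$ is large enough, then for $t\ge1$,*
$$|s_t|^2\le\Gamma,\qquad|\partial_t\log p_t|\le\Gamma/\sqrt t.\tag{8}$$
*For integers $n\ge1$ and $t\ge n+1$,*
$$|\nabla\partial_t^np_t|\le\sqrt\Gamma\,\Big(\Gamma\sqrt{(n+1)/t}\Big)^np_t.\tag{9}$$

*Proof.* Integrating (4) along a minimizing geodesic gives, for $t'<t''$,
$$\log\frac{p_{t'}(x)}{p_{t''}(y)}\le d\log\frac{t''}{t'}+d^2(t''-t')+\frac{D^2}{t''-t'}.$$
Every $p_t$ takes the value $1$ somewhere. Using the time pairs $(t,t+1/d)$ and $(t-\min\{t/2,1/d\},t)$ proves (6). Thus $\Lambda_t\le CD^2(d+1/t)$, and (4) and (5) give (7) and the first bound in (8).

For the second bound in (8), we show that $f(t)=\log p_t(x)$ is semiconvex. The computation is a form of the missing-information principle (Louis, 1982).

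Let $t\ge1/2$, $n=\lfloor4dt\rfloor$ and $a=t/n$. Then $a\ge1/(4d)$ and $n-1\ge dt$. For the forward Brownian motion $X$, put
$$\xi_i=(\partial_a\log H_a)(X_{(i-1)a},X_{ia}),\qquad i=1,\dots,n.$$
Applying (7) to point masses gives $|\xi_i|\le B_0:=Cd^2D^2$. The operator $\partial_aP_a=\frac12\Delta P_a$ commutes with the semigroup. Hence, for $i\ne l$,
$$\mathbb E[\xi_i\mid X_t=x]=\frac{\partial_tp_t(x)}{p_t(x)}=:g_1,\qquad\mathbb E[\xi_i\xi_l\mid X_t=x]=\frac{\partial_t^2p_t(x)}{p_t(x)}=:g_2.$$
Jensen's inequality for the average of the $\xi_i$ gives $g_1^2\le B_0^2/n+(1-1/n)g_2$. Therefore
$$f''(t)=g_2-g_1^2\ge-\frac{B_0^2}{n-1}\ge-\frac{B_0^2}{dt}.$$
By (6), $|f|\le CdD^2$ on $[1/2,\infty)$. For $t\ge1$ and $0<u\le t/2$, expanding $f(t\pm u)$ yields
$$|f'(t)|\le\frac{CdD^2}u+\frac{uB_0^2}{dt}.$$
The choice $u=\sqrt t/(2dD)$ completes (8).

For (9), put $a=t/(n+1)$ and write $\partial_t^np_t=P_a(\partial_aP_a)^np_0$. Then use the kernel bounds $|\nabla H_a|\le\sqrt\Gamma H_a$ and $|\partial_aH_a|\le\Gamma H_a/\sqrt a$, which follow from (8). ∎

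The identity $\frac d{dt}\mathsf{KL}(p_t\|\mu)=-\frac12\mathbb E_{p_t}|s_t|^2$ and (6) give
$$\int_1^\infty\mathbb E_{p_t}|s_t|^2dt\le CdD^2.\tag{10}$$

For a fixed point $x$, write $\|\cdot\|_{q,r}$ for the norm of $L^q(H_r(x,\cdot)\mu)$.

**Lemma 6.** *If $0<r\le R\le1/(2d)$, $2\le q\le1+3R/(4r)$ and $t>R$, then*
$$\|\nabla p_t\|_{q,r}\le2\,\|\nabla p_{t-R+r}\|_{2,R}.$$

*Proof.* The gradient commutation bound (Bakry et al., 2014, Chapter 3) gives $|\nabla p_t|\le e^{dR/2}P_{R-r}|\nabla p_{t-R+r}|$. Local hypercontractivity (Bakry et al., 2012, Theorem 3.1) states, in our normalization, that for $f\ge0$,
$$\|P_{R-r}f\|_{q,r}\le\|f\|_{2,R}\qquad\text{if}\quad q-1\le\frac{1-e^{-dR}}{1-e^{-dr}}.$$
The last ratio is at least $3R/(4r)$ because $dR\le1/2$. ∎

**Properties of the blocks.** Suppose Stage 1 is present. Let $W=[a,a+w]$ be a block, possibly shortened, and put $W'=[a-w,a+2w]$. For large $C_1$, the definitions give the following.

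- **(B1)** We have $W'\subset[a/2,\infty)\subset[J+1,\infty)$, and $p_u\le2p_{u'}$ for all $u,u'\in W'$. This follows from (8) and $w\le\sqrt a/(\Gamma Q^2)$.
- **(B2)** We have $r_0\le QL\gamma w\le\min\{w,\,1/(\Gamma QL^3)\}$.
- **(B3)** We have $\gamma\ge A^{-2}\ge\max\{e^{-J^2},T^{-1/2}\}$. Hence every $I\subset W$ satisfies $\theta_I\ge\gamma\sqrt{c_0\Gamma}\ge Q^{-J/2}\sqrt\Gamma$.
- **(B4)** Call a dyadic interval $I\subset W$ *testable* if $\sigma_I<\sqrt\Gamma$. Then $|I|>c_0\gamma/(L\Gamma)\ge\gamma^2w\ge w/T$. So $W$ has at most $2T$ testable intervals, and their lengths sum to at most $Lw$.
- **(B5)** The number of blocks is at most $1+C\Gamma Q^2L^4\int_1^T(\gamma+t^{-1/2})\,dt\le C\Gamma Q^2L^4\gamma T$.

Stage 2 has at most
$$CdD^2L^3\big(L+d\,(t_1-\delta)\big)\tag{11}$$
intervals. By (B2) and the definitions of $\sigma_I$ and $h$, every call to $\mathsf{Sim}$ in either stage meets the hypotheses of Lemma 1.

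## B Initialization and grid errors

By the spectral theorem and (6), for $T\ge1$,
$$\mathsf{TV}(p_T,\mu)\le\|p_T-1\|_{L^2(\mu)}\le e^{-\lambda_1(T-1)/2}(\sup p_1)^{1/2}\le e^{CdD^2-\lambda_1(T-1)/2}.$$
Returning to the original units gives the sufficient horizon stated in Theorem 1.

**Lemma 7.** *Let $B$ bound $|\partial_t\log p_t|$ for $t\ge\delta$. Take a uniform grid on $[\delta,T]$ of spacing $h\le1/B$, and extend the score estimate by rounding times up to the grid. Then Assumption 2 holds with $\varepsilon_{\mathsf{score}}=2(\varepsilon_{\mathsf{grid}}+Bh)$.*

*Proof.* Write $\bar t$ for $t$ rounded up. Densities within one cell differ by a factor of at most $e$, so
$$\int_\delta^T\mathbb E_{p_t}|\hat s_{\bar t}-s_{\bar t}|^2dt\le e\,\varepsilon_{\mathsf{grid}}^2.$$
Put $g_t=\partial_t\log p_t$. Both $p_t$ and $g_tp_t$ solve the heat equation, and integration by parts gives $\frac d{dt}\mathbb E_{p_t}g_t^2=-\mathbb E_{p_t}|\nabla g_t|^2$. Since $s_{\bar t}-s_t=\int_t^{\bar t}\nabla g_u\,du$, Cauchy–Schwarz yields
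$$\int_\delta^T\mathbb E_{p_t}|s_{\bar t}-s_t|^2dt\le eh^2\int_\delta^T\mathbb E_{p_u}|\nabla g_u|^2du\le eh^2B^2.$$
Minkowski's inequality finishes the proof. ∎

By (7), one may take $B=CK^6(d+\delta^{-1})^2$ in the original units.

## C Brownian motion simulation error: proof of Lemma 1

Put $\beta=\sqrt{c_0/(Lh)}$ and $\varphi_r(\rho)=(2\pi r)^{-d/2}e^{-\rho^2/(2r)}$. Throughout this section, $0<r\le h$.

**Step I. A series for the transition kernel.** Fix a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$. With $\rho=\rho(z,z')$, define kernels with respect to $\mathrm{vol}(dz')$ by
$$Z_r(z,z')=\chi(\rho)\varphi_r(\rho),\qquad R_{\tau,r}=\Big(\tfrac12\Delta_z+\langle b_\tau(z),\nabla_z\rangle-\partial_r\Big)Z_r.$$
Let $v=\log_zz'$ and $\omega=\rho\,\Delta_z\rho-(d-1)$. The function $\omega$ equals $\rho\,\partial_\rho\log j_{z'}$ at $\log_{z'}z$, so it can be evaluated in $O(1)$ operations. Direct differentiation gives, for $\rho\le1/4$,
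$$R_{\tau,r}(z,z')=\varphi_r(\rho)\,\frac{\langle b_\tau(z),v\rangle-\omega/2}r.\tag{12}$$

For $\rho\le1/2$, the Hessian and Rauch comparison theorems (Petersen, 2006) give $(d-1)\cot\rho\le\Delta\rho\le(d-1)\coth\rho$. They also place the singular values of $d\exp$ between $\sin\rho/\rho$ and $\sinh\rho/\rho$. Thus $|\omega|\le d\rho^2$ and $|\log j_z(v)|\le d\rho^2$.

On $1/4\le\rho\le1/2$, derivatives of $\chi$ contribute at most $C(d+\beta+1/r)\varphi_r\le Cd\rho^2\varphi_r/r$. Also, for small $c_0$,
$$\varphi_r(|v|)\,e^{d|v|^2}\le2\varphi_{r'}(|v|),\qquad r'=\frac r{1-2dr}\le2r.$$
As measures in the variable $v$, therefore,
$$Z_r\le2\,\mathcal N(0,r'I),\qquad|R_{\tau,r}|\le C\,\frac{|\langle b_\tau(z),v\rangle|+d|v|^2}r\,\mathcal N(0,r'I).\tag{13}$$
The factor multiplying the last Gaussian has $L^2$ norm at most $C(\beta/\sqrt r+d^2)$ under that Gaussian. For small $c_0$, this is at most $1/(8\sqrt{rh})$, whose integral over $r\in(0,h)$ is $1/4$.

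Let $\mathsf P_\tau$ be the transition kernel of the diffusion from time $0$ to time $\tau$. For continuous $f$, apply Itô's formula to $Z_{h-\tau}f$ and let $\tau\uparrow h$. Since $Z_rf\to f$ uniformly as $r\downarrow0$,
$$\mathsf P_h=Z_h+\int_0^h\mathsf P_\tau R_{\tau,h-\tau}\,d\tau.$$
Iterating gives
$$\mathsf P_h=Z_h+\sum_{n\ge1}\int_{0<\tau_1<\dots<\tau_n<h}Z_{\ell_0}R_{\tau_1,\ell_1}\cdots R_{\tau_n,\ell_n}\,d\tau,\tag{14}$$
where $\tau_0=0$, $\tau_{n+1}=h$ and $\ell_i=\tau_{i+1}-\tau_i$. The $n$th term has absolute mass at most $2\cdot4^{-n}$. The remainder of the iteration tends to zero by the same estimate.

**Step II. Truncation.** Call a step from $z$ to $z'$, starting at time $\tau$ and lasting $r$, *regular* if
$$\rho(z,z')^2\le16rdL\qquad\text{and}\qquad|\langle b_\tau(z),\log_zz'\rangle|\le3\beta\sqrt{rL}.$$
Under the Gaussian in (13), a step is irregular with probability at most $3\eta^2$. Irregular steps thus have mass at most $6\eta^2$ under $Z_r$. By Cauchy–Schwarz, they have mass at most $\eta/\sqrt{rh}$ under $|R_{\tau,r}|$.

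Put $\varrho=6L\sqrt{dh}$, so that $\varrho^2\le36c_0/(dL)$. Obtain a measure $\widetilde{\mathsf P}$ from (14), started at $x$, by making three changes:

- restrict the leading term to the ball $B_x(\varrho)$;
- discard the terms with $n>L$;
- in the remaining terms, keep only chains whose steps are all regular.

The discarded absolute mass is at most
$$C\eta^2+4^{-L}+C\eta\sum_{n\ge1}(n+1)4^{-n}\le C\eta.$$
Every retained chain stays in $B_x(\varrho)$, since its length is at most $4\sqrt{dL}\sum_i\sqrt{\ell_i}\le4\sqrt{dL(L+1)h}$.

**Step III. Rejection sampling.** One trial proceeds as follows. Draw $n\ge1$ with probability $2^{-n}$. Draw $\ell_1,\dots,\ell_n$ independently with density $1/(2\sqrt{\ell h})$ on $(0,h)$, and put $\ell_0=h-\sum_{i\ge1}\ell_i$.

Let $\xi$ be a Euclidean Brownian motion in $T_x\mathcal M$. Draw $\xi_h$. If $\ell_0>0$, also draw $\xi_{\tau_1},\dots,\xi_{\tau_n}$ from the same path, and put $z_i=\exp_x\xi_{\tau_i}$ for $0\le i\le n+1$. Define
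$$\kappa_0=j_x(\xi_h)\mathbf 1_{|\xi_h|\le\varrho},\qquad\kappa_1=2^nj_x(\xi_{\tau_1})\prod_{i=1}^n\frac{2\sqrt{\ell_ih}\;j_x(\xi_{\tau_{i+1}})\,R_{\tau_i,\ell_i}(z_i,z_{i+1})}{\varphi_{\ell_i}(|\xi_{\tau_{i+1}}-\xi_{\tau_i}|)}.$$
Here $\kappa_1$ is set to zero unless $n\le L$, $\ell_0>0$, all $|\xi_{\tau_i}|\le\varrho$, and all steps are regular. Changing variables to normal coordinates at $x$ shows that, for bounded $f$,
$$\mathbb E\big[(\kappa_0+\kappa_1)f(\exp_x\xi_h)\big]=\int f\,d\widetilde{\mathsf P}.\tag{15}$$

We now bound the weights. A minimizing geodesic between points of $B_x(\varrho)$ stays in $B_x(2\varrho)$, where $\|d\log_x\|\le1+C\varrho^2$. For a retained step, this gives
$$|\xi_{\tau_{i+1}}-\xi_{\tau_i}|^2-\rho(z_i,z_{i+1})^2\le C\varrho^2\ell_idL\le Cc_0\ell_i.$$
So the ratio of the two Gaussian densities in each factor of $\kappa_1$ is at most $2$. The Jacobians lie in $[3/4,5/4]$. By (12), each factor has absolute value at most
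$$C(\beta\sqrt{hL}+d^2Lh)\le C\sqrt{c_0}\le1/16.$$
Thus $|\kappa_1|\le1/4$, and $\kappa_0\ge3/4$ whenever $\kappa_1\ne0$. It follows that $0\le\kappa_0+\kappa_1\le2$.

The routine $\mathsf{Sim}$ accepts $\exp_x\xi_h$ with probability $(\kappa_0+\kappa_1)/2$, and otherwise starts a new trial. By (15), a trial succeeds with probability at least $(1-C\eta)/2\ge1/3$. The output law is $\widetilde{\mathsf P}/\widetilde{\mathsf P}(\mathcal M)$, which is within $C\eta$ of $\mathsf P_h(x,\cdot)$. A trial costs $O(n)$ operations and $\mathbb En=2$, so the expected total cost is $O(1)$. ∎

## D Clipping error: proof of Lemma 2

Let $I\subset W=[a,a+w]$, and write $\theta=\theta_I$ and $\sigma=\sigma_I$. Define
$$\Phi(y)=\frac{p_a(y)}{p_a(x)},\qquad G_u(y)=\frac{\nabla p_u(y)}{p_a(x)},\qquad F_i=\sup_{u\in W'}\|G_u\|_{2,r_i}.$$
By (B1), for $u\in W'$,
$$\tfrac12\Phi|s_u|\le|G_u|\le2\Phi|s_u|.\tag{16}$$

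**Step I. Moments of the density ratio.** Let $X$ be Brownian motion from $x$, and let $r\le r_0$. The process $\tau\mapsto p_{a+r-\tau}(X_\tau)/p_{a+r}(x)$ is an exponential martingale. By (8), its integrand has squared norm at most $\Gamma$. Its terminal moments of order $\pm q$ are therefore at most $e^{q^2\Gamma r}$ for $q\ge1$. Using (B1) and (B2),
$$\|\Phi^{\pm1}\|_{q,r}\le2e^{q\Gamma r}\le6\qquad(1\le q\le L,\ r\le r_0).\tag{17}$$
In particular, $F_0\le12\sqrt\Gamma$.

**Step II. From a time average to all times.** Approximate $u\mapsto G_u$ by its Taylor polynomial $\Pi_u$ of degree $J-1$ at $a$. By (9), (B1) and (B3), on $W'$ we have
$$|G_u-\Pi_u|\le2\sqrt\Gamma\,\frac{\big(2w\Gamma\sqrt{2(J+1)/a}\big)^J}{J!}\,\Phi\le\sqrt\Gamma\,(C/Q^2)^J\Phi\le\theta\Phi.$$

Any polynomial of degree less than $J$ with values in a Hilbert space satisfies
$$\sup_{u\in W'}\|\Pi_u\|\le12^J\Big(\frac1w\int_W\|\Pi_u\|^2du\Big)^{1/2}.$$
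To see this, map $W$ to $[-1,1]$ and expand in Legendre polynomials. The one of degree $n$ is bounded by $6^n$ on $[-3,3]$ and has mean square $1/(2n+1)$ on $[-1,1]$. Cauchy–Schwarz then gives the constant $J6^J\le12^J$.

Apply this in the space of vector fields with norm $\|\cdot\|_{2,r_i}$. Together with (17), it gives
$$F_i\le C\,12^J\big(\|G\|_{L^2(\nu_i^x)}+\theta\big).\tag{18}$$

**Step III. Contraction across scales.** Let $1\le i\le J$. Since $r_{i-1}=4r_i\le w$, Lemma 6 gives $\|G\|_{L^4(\nu_i^x)}\le2F_{i-1}$.

Where $|s|\le2\theta$, (16) gives $|G|\le4\theta\Phi$. Because $x$ is safe, the complementary event has $\nu_i^x$-probability at most $Q^{-4}$. Hölder's inequality yields
$$\|G\|_{L^2(\nu_i^x)}\le24\theta+2Q^{-1}F_{i-1}.$$
Substituting in (18), and taking $C_1$ large, we obtain
$$F_i\le Q^{1/2}\theta+Q^{-1/2}F_{i-1}.$$
After $J$ iterations, (B3) gives
$$F_J\le2Q^{1/2}\theta+12Q^{-J/2}\sqrt\Gamma\le3Q^{1/2}\theta.$$

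Now let $u\in W$ and $0<r\le\gamma w=r_J/(4L)$. Lemma 6 with $q=L$ gives $\|G_u\|_{L,r}\le6Q^{1/2}\theta$. Apply Markov's inequality at order $L$ to $|G_u|$ and to $\Phi^{-1}$. With probability at least $1-2\eta$, (16) and (17) give $|s_u(X_r)|\le72e^2Q^{1/2}\theta$, which is at most $Q\theta=\sigma$. Hence
$$\mathbb P\big(|s_u(X_r)|>\sigma\big)\le2\eta.\tag{19}$$

**Step IV. Transfer to the reverse diffusion.** Consider three path laws of (1) on $I$, all started at $x$. The law $\mathbb P^0$ uses the zero field, $\mathbb P^c$ uses $\mathrm{clip}_\sigma s$, and $\mathbb P^s$ uses $s$. For $t\in I$, let $E_t=\{|s_t(Y_t)|>\sigma\}$.

By (19), $\mathbb P^0(E_t)\le2\eta$ for $t<\max I$. Girsanov's formula gives
$$\mathbb E^0\big(d\mathbb P^c/d\mathbb P^0\big)^2\le e^{\sigma^2|I|/\gamma}\le e.$$
By Cauchy–Schwarz, $\mathbb P^c(E_t)\le3\sqrt\eta$. Then (2), (8) and $\Gamma|I|\le1/\gamma$ imply
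$$\mathsf{KL}(\mathbb P^c\|\mathbb P^s)\le\frac{3\Gamma|I|\sqrt\eta}{2\gamma}\le\frac{2\sqrt\eta}{\gamma^2}.$$
Pinsker's inequality gives $\mathbb P^s(E_t)\le4\eta^{1/4}/\gamma$. Finally, $(|s_t(Y_t)|-\sigma)_+^2\le\Gamma\mathbf 1_{E_t}$, and integration over $I$ proves the lemma. ∎

## E Score matching error and the tests

We realize $\mathbb P^{\mathsf{ref}}$ as follows. First draw the whole true reverse path, so that $Y_t\sim p_t$ for every $t$. Next, for every testable interval $I$, run a test at $Y_{\max I}$ with fresh randomness. Finally, read off the transcript by the rules of Algorithm 1.

The decision to move across $I$ uses the path only at times $t\ge\max I$. By the Markov property, the resulting transcript has law $\mathbb P^{\mathsf{ref}}$.

*Proof of Lemma 3.* Given the same past, the reference and auxiliary runs have the same probe laws. They also have the same law for a move after a misled test. To every other move, apply (2) and the inequality
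$$|s-\mathrm{clip}_\sigma\hat s|^2\le2|s-\hat s|^2+2(|s|-\sigma)_+^2.$$
The intervals of the moves partition $[\delta,T]$, and their diffusion coefficients are at least $\gamma$. The chain rule for relative entropy gives
$$\mathsf{KL}(\mathbb P^{\mathsf{ref}}\|\mathbb P^{\mathsf{aux}})\le\frac1\gamma\Big(\varepsilon_{\mathsf{score}}^2+\mathbb E\sum_I\int_I(|s_t(Y_t)|-\sigma_I)_+^2dt\Big),$$
where the sum is over moves that do not follow a misled test.

In Stage 1, a move with $\sigma_I\ge\sqrt\Gamma$ contributes zero by (8). The other moves in the sum start at safe points. By Lemma 2, they contribute at most $4\Gamma T\eta^{1/4}/\gamma$ in total.

In Stage 2, the step size and (6) give, for $t\in I$,
$$\sigma_I^2\ge16dD^2L^2(d+1/t)\ge(4/t+2d)(\log\sup p_{t/2}+L).$$
By (5), and because $\mathbb E_{p_t}[1/p_t]=1$,
$$\mathbb E_{p_t}(|s_t|-\sigma_I)_+^2\le(4/t+2d)\,\mathbb E_{p_t}\big(\log(1/p_t)-L\big)_+\le(4/t+2d)\eta.$$
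Pinsker's inequality proves the claim. If Stage 1 is absent, the same argument applies with $1$ in place of $\gamma$. ∎

*Proof of Lemma 4.* Fix a testable interval $I\subset W$. The position of a probe at scale $r_i$ has law $p_{\max I+r_i}$. By (B1) and (B2), this is at most $2p_u$ for every $u\in W$. So for any Borel field $f$, Markov's inequality gives
$$\mathbb E\,\nu_i^{Y_{\max I}}(|f|>\theta_I)\le\frac{2Q^2L|I|}{c_0\gamma|W|}\int_W\mathbb E_{p_u}|f_u|^2du.$$
Sum over scales, testable intervals and blocks. By (B4),
$$\sum_{I,i}\mathbb E\,\nu_i^{Y_{\max I}}(|f|>\theta_I)\le\frac{CJQ^2L^2}\gamma\int_{t_1}^T\mathbb E_{p_u}|f_u|^2du.\tag{20}$$

If $x$ is unsafe for $I$, then for some $i$ at least one of the following holds:
$$\nu_i^x(|\hat s|>\theta_I)\ge\tfrac12Q^{-4},\qquad\nu_i^x(|\hat s-s|>\theta_I)\ge\tfrac12Q^{-4}.$$
In the first case, the test passes with probability at most $e^{-m/(2Q^4)}\le\eta$. By (B4) and (B5), the sum of these probabilities is negligible.

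By Markov's inequality and (20) with $f=\hat s-s$, the probability that the second case ever occurs is at most $CJQ^6L^2\varepsilon_{\mathsf{score}}^2/\gamma$. Since $CJ\le Q$, this proves the bound on $\mathbb P^{\mathsf{ref}}(\mathcal B)$.

For the count, (10) gives $\int_{t_1}^T\mathbb E_{p_u}|\hat s_u|^2du\le C\Gamma$. A union bound over probes and (20) with $f=\hat s$ show that the expected number of failed tests is at most
$$CmJQ^2L^2\Gamma/\gamma\le Q^7L^3\Gamma\gamma T,$$
where we used $\gamma^2T\ge1$. The number of visited intervals equals the number of blocks plus twice the number of failed tests in the transcript. Each visit makes at most $Jm+1$ moves and probes. By (B5), the expected total is at most $CJQ^{11}L^5\Gamma\gamma T\le N_0$. ∎

## F Proof of main results

### F.1 Proof of Theorem 1

By (B4), (B5) and (11), even a run without a budget makes only polynomially many calls to $\mathsf{Sim}$. Coupling these calls one at a time with Lemma 1 gives, up to a negligible term,
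$$\mathsf{TV}(\mathbb P^{\mathsf{id}},\mathbb P^{\mathsf{alg}})\le\mathsf{TV}(p_T,\mu)\le\varepsilon/4.\tag{21}$$
Each call has conditional expected cost $O(1)$, so it suffices to count calls.

**Stage 1 absent.** Here $\mathbb P^{\mathsf{aux}}=\mathbb P^{\mathsf{id}}$. By Lemma 3 and (21), the error is at most $\varepsilon+\varepsilon_{\mathsf{score}}$. In this case $A^2<Q^9L^3$, so (11) bounds the number of calls by
$$CdD^2L^4+Cd^2D^2L^6Q^9\,T/A^2.$$

**Stage 1 present.** If $A\varepsilon_{\mathsf{score}}>1$, the error bound is trivial, and the budget limits Stage 1 to $2N_0$ calls. Otherwise, (3), (21), and Lemmas 3 and 4 give
$$\mathsf{TV}(\mathbb P^{\mathsf{ref}},\mathbb P^{\mathsf{alg}})\le\frac\varepsilon2+\frac{\sqrt2A\varepsilon_{\mathsf{score}}}{Q^4L}+\frac{A^2\varepsilon_{\mathsf{score}}^2}Q\le\bar\varepsilon.$$

Let $N$ be the number of Stage 1 moves and probes in the transcript without a budget. The actual output is the final position of that transcript whenever $N\le N_0/\bar\varepsilon$. Under $\mathbb P^{\mathsf{ref}}$, the final position has law $p_\delta$. Lemma 4 and Markov's inequality give $\mathbb P^{\mathsf{ref}}(N>N_0/\bar\varepsilon)\le\bar\varepsilon$. The error is therefore at most $2\bar\varepsilon=\varepsilon+A\varepsilon_{\mathsf{score}}$.

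The expected number of Stage 1 calls actually made is at most
$$\mathbb E^{\mathsf{alg}}\min\{N,N_0/\bar\varepsilon\}\le\mathbb E^{\mathsf{ref}}N+\bar\varepsilon\cdot\frac{N_0}{\bar\varepsilon}\le2N_0=\frac{2Q^{20}L^7\Gamma T}{A^2}.$$
Since $t_1-\delta\le2J+2$ and $T\ge A^2$, (11) shows that Stage 2 adds at most $C(dD^2L^4+N_0)$ calls.

In both cases, use $Q^{20}\le Ce^{C\sqrt{\log A}}$, $\Gamma=C_2d^2D^3$ and $D=K^2$. Replacing $T$ by $K^2T$ returns to the original units and gives the stated cost. ∎

### F.2 Proof of Theorem 2

Notation in this subsection is local, and $k$ is sufficiently large. Let $S$ be the unit $k$-sphere with uniform probability measure $\nu$. A ball of radius $r$ has measure
$$v(r)=c_k\int_0^r\sin^{k-1}u\,du,\qquad c_k\le k.$$
We have $v(r)\le r^k$. Concavity of the sine gives $v(ar)\le a^kv(r)$ for $a\ge1$ and $ar\le\pi$. In particular, $v(r)\ge(r/\pi)^k$.

**Step I. One trap.** Fix a smooth function $\chi:\mathbb R\to[0,1]$, supported in $[1,4]$ and equal to $1$ on $[2,3]$. Put
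$$V(r)=k\,\chi(k^2r-k),\qquad m(r)=c_ke^{-V(r)}\sin^{k-1}r.$$
Then $V$ is supported in $(1/k,2/k)$. Let $\lambda$ be the least positive eigenvalue of $\psi\mapsto-(m\psi')'/m$ on smooth radial functions on $S$. We claim that
$$e^{-k}\le\lambda\le Ck^4e^{-k}.\tag{22}$$

The lower bound follows by comparing Rayleigh quotients with those of the round sphere, since $e^{-k}\le e^{-V}\le1$. For the upper bound, let $f$ equal $1$ up to radius $(k+2)/k^2$, vanish beyond $(k+3)/k^2$, and be linear in between. Then
$$\int f'^2m\le e^3k^4e^{-k}v(1/k),\qquad\inf_c\int(f-c)^2m\ge v(1/k)/2.$$
This proves (22).

By Sturm–Liouville theory, the eigenfunction $\psi$ changes sign exactly once. Take it positive near $0$. The identities $m\psi'=-\lambda\int_0^r\psi m$ and $\int_0^\pi\psi m=0$ show that $\psi$ is decreasing. Normalize it by $\psi(\pi)=-1/2$. Then
$$m(r)|\psi'(r)|=-\lambda\int_r^\pi\psi m\le\frac\lambda2\int_r^\pi m.$$
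On $[2/k,\pi/2]$ we have $v\le\frac\pi2m$, and on $[\pi/2,\pi]$ the function $m$ is decreasing. It follows that
$$m|\psi'|\le\lambda/2,\qquad|\psi'(r)|\le\lambda/v(r)\quad\text{for }r\ge2/k.\tag{23}$$

Put $\alpha=100\lambda/\varepsilon_{\mathsf{score}}^2$, so that $100e^{-k}\le\alpha\le1/1000$. Define $r_*$ by $v(r_*)=\alpha$. Then $1/e\le r_*<\pi/2$, and (23) gives
$$\int_{r_*}^\pi\psi'^2m\le\frac{2\lambda^2}\alpha,\qquad\psi\le-\frac12+\frac\pi{100}\quad\text{on }[r_*,\pi].\tag{24}$$

**Step II. Many traps.** Let $n=\lceil k^2/\alpha\rceil\le k^2e^k$. There are points $x_1,\dots,x_n\in S$ such that:

- their pairwise distances are at least $1/10$;
- every point of $S$ lies in at most $17n\alpha$ of the balls $B_{x_i}(r_*)$.

Indeed, choose the points independently from $\nu$. The first property fails with probability at most $n^210^{-k}=o(1)$.

For the second, take an $(r_*/k)$-net of $S$ with at most $(Ck)^{k+1}$ points. A ball of radius $(1+1/k)r_*$ has measure at most $e\alpha$. By the Chernoff bound, it contains more than $17n\alpha$ of the $x_i$ with probability at most $2^{-17n\alpha}\le2^{-17k^2}$. A union bound over the net proves the claim.

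**Step III. The manifold.** Put $V_i=V(\rho_S(\cdot,x_i))$ and $U=\sum_iV_i$. The supports of the $V_i$ are disjoint, so $0\le U\le k$. Define
$$\mathcal M=S\times(\mathbb R/\ell\mathbb Z)^{k^2},\qquad g=g_S+e^{-2U/k^2}|dz|^2,$$
with $\ell$ chosen so that the volume is one. The volume density relative to the product metric is $e^{-U}$.

The balls $B_{x_i}(2/k)$ have total $\nu$-measure at most $n(2/k)^k\le1/2$. Hence the marginal of $\mu$ on $S$ is at most $2e^{-U}\nu$. Since $|\log\mathrm{vol}(S)|=O(k\log k)$, we also have $\ell\in[1/2,2]$. On functions of the sphere coordinate,
$$\Delta_{\mathcal M}=\Delta_S-\langle\nabla U,\nabla\rangle.$$

The diameter is $O(k)$. In product normal coordinates of radius $1/10$, the metric is uniformly equivalent to the Euclidean metric, and its derivatives up to order four are bounded by $k^C$. This bounds the curvature and its first two derivatives.

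The same bounds make the squared coordinate norm strictly convex along geodesics in a ball of radius $k^{-C}$, so such a ball contains no closed geodesic. Klingenberg's lemma (Petersen, 2006) states that if $\mathrm{sec}\le\kappa$, the injectivity radius is at least the smaller of $\pi/\sqrt\kappa$ and half the length of the shortest closed geodesic. It is therefore at least $k^{-C}$.

The product metric has spectral gap at least $1$ and dominates $g$. Comparing Rayleigh quotients gives $\lambda_1\ge e^{-k}$. The test function of Step I, centered at $x_1$, gives $\lambda_1\le Ck^4e^{-k}$. This proves part 1.

**Step IV. The instances.** Put $\psi_i=\psi(\rho_S(\cdot,x_i))$, viewed as a function on $\mathcal M$. Then
$$\Delta_{\mathcal M}\psi_i=-\lambda\psi_i+R_i,\qquad R_i=-\sum_{l\ne i}\langle\nabla V_l,\nabla\psi_i\rangle.$$
On the support of $R_i$, the distance to $x_i$ is at least $1/20$. By (23), $|R_i|\le Ck^3(20\pi)^k\lambda$. That support has $\mu$-measure at most $2n(2/k)^k$. Hence, with norms in $L^2(\mu)$,
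$$\|R_i\|\le\lambda\,C^kk^{-k/2}\le\lambda e^{-k}.$$
Integrating the equation for $\psi_i$ gives $|\int\psi_i\,d\mu|\le e^{-k}$. Let $f_i$ and $R_i^0$ be $\psi_i$ and $R_i$ with their means subtracted. They satisfy $\Delta_{\mathcal M}f_i=-\lambda f_i+R_i^0$.

The $i$th instance is
$$p_0^i=1+f_i,\qquad\hat s_t^i=\mathbf 1_{S_i}\nabla\log p_t^i,\qquad S_i=B_{x_i}(r_*)\times(\mathbb R/\ell\mathbb Z)^{k^2}.$$
We have $p_0^i\ge1/3$, and hence $p_t^i\ge1/3$ for all $t$. Write $p_t^i=1+e^{-\lambda t/2}f_i+q_t$. Then $q_0=0$ and
$$\partial_tq_t=\tfrac12\Delta_{\mathcal M}q_t+\tfrac12e^{-\lambda t/2}R_i^0.$$
The norm of the forcing term has time integral at most $e^{-k}$. Duhamel's formula and the energy identity give
$$\sup_t\|q_t\|\le e^{-k},\qquad\int_0^\infty\|\nabla q_t\|^2dt\le2e^{-2k}.$$
By (24), the squared score error of the instance is
$$\int_0^\infty\!\!\int_{S_i^c}\frac{|\nabla p_t^i|^2}{p_t^i}\,d\mu\,dt\le6\Big(\frac1\lambda\cdot\frac{4\lambda^2}\alpha+2e^{-2k}\Big)\le\varepsilon_{\mathsf{score}}^2.$$
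So every instance is admissible.

Also by (24), $f_i\le-0.46$ outside $S_i$. For $\delta\le1$, therefore,
$$p_\delta^i(S_i^c)\le1-0.46e^{-\lambda/2}+e^{-k}\le0.6.\tag{25}$$

**Step V. Counting queries.** Suppose an algorithm achieves TV error $1/10$ with at most $N$ expected evaluations on every instance. By (25), on instance $i$ its output lies in $S_i$ with probability at least $0.3$. By Markov's inequality, with probability at least $0.2$ it does so after at most $10N$ evaluations. Call this event a success.

Fix the algorithm's randomness. Run it with every query answered by zero, for at most $10N$ queries. The query points, together with the output if there is one, form a set of at most $10N+1$ points.

If none of these points lies in $S_i$, the run on instance $i$ is identical up to the cutoff, and it is not a success. By Step II, at most $17n\alpha(10N+1)$ instances can therefore succeed. Averaging over the instances and the randomness gives
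$$0.2\le17\alpha(10N+1).$$
Since $\alpha\le1/1000$, this implies
$$N\ge\frac1{1000\alpha}=\frac{\varepsilon_{\mathsf{score}}^2}{10^5\lambda}\ge\frac{\varepsilon_{\mathsf{score}}^2}{Ck^4\lambda_1},$$
where the last step uses (22) and $\lambda_1\ge e^{-k}$. ∎
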